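# Lower Bounds for Locating Two Transfer Points with a Trip Covering Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of placing two transfer points on a high-speed network with $|E|$ edges so as to cover the largest traffic among $N$ origin-destination pairs of the plane. For $|E|\le N$, we prove that the smallest finite dominating set valid for all traffic matrices has worst-case size $\Theta(|E|^2N^2)$. The lower bound is attained on polygonal paths.

We then give a reduction for arbitrary algorithms. Fix $\gamma\in[0,1]$ and $\varepsilon\in(0,1]$. An $O(N^{2+2\gamma-\varepsilon})$ algorithm for trees with at most $N^\gamma$ edges would solve Max-SAT, with $\nu$ variables and up to $2^{\sqrt\nu}$ clauses of unrestricted width, in time $2^{(1-\varepsilon/4)\nu+o(\nu)}$. Unless exhaustive search for that problem can be improved exponentially, the time bound $(|E|N)^{2+o(1)}$ is therefore optimal for $|E|\le N$.

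**Keywords:** Location; Trip covering; Finite dominating set; Lower bounds; Gaussian integers

## 1 Introduction

Körner, Mesa, Perea, Schöbel and Scholz [7] studied the location of stations on a segment or a tree which competes with direct travel in the plane. A trip is covered when it can be made through the stations within a prescribed time. López-de-los-Mozos, Mesa and Schöbel [8] treated two stations on a general network. They construct a finite dominating set (FDS) of size $O(|V|^2|E|^2N^2)$, which does not depend on the traffic, and evaluate it in $O(|V|^2|E|^2N^3)$ time. In [9] they extend the approach to several objective functions. We are not aware of a published lower bound for this problem.

Standard tools reduce the size to $O(|E|^2N^2)$, and the time to the same quantity up to logarithms. Our contribution is to show that the improvement stops there when $|E|\le N$. For traffic-independent dominating sets this holds unconditionally, already on a single line without branches (Theorem 7). For running times it holds under a hypothesis on Max-SAT, already on trees of maximum degree three with unit traffic (Theorem 14). The speed factor may be any constant in the first result and any rational constant in the second.

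The closest lower bounds concern half-spaces. Gajentaan and Overmars [5] reduced 3SUM to finding a point in the largest number of half-planes, and Fischer [4] did the same from the detection of arithmetic progressions. Munteanu, Omlor and Phillips [11] treated half-space discrepancy in higher dimension, starting from affine degeneracy testing and $k$-SUM. These reductions do not give the product $|E|^2N^2$. Two stations have four coordinates, but a distant origin and destination provide only two angles, so the half-spaces cannot be chosen freely.

The starting problem also needs care. The 3SUM hypothesis has been refuted [1], and so have the hypotheses on arithmetic progressions and Max-3-SAT (see [12]). Subexponential algorithms have been given for satisfiability with clauses of fixed width (see [6]). We therefore start from clauses of unrestricted width, for which we know of no exponential improvement over exhaustive search.

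Three ideas are borrowed. Storing truth values in residues modulo primes goes back to Stockmeyer and Meyer [14]. Products of Gaussian primes supply many unit vectors with a common denominator, as in the unit distance construction of Erdős [3]. Wide clauses are shortened by the method of Schuler [13], adapted to Max-SAT in [2]. The new step is that the travel time of one trip, arriving from suitable directions, reveals the residues of both stations modulo a prescribed set of Gaussian primes.

Section 2 fixes the notation, and Section 3 collects the preliminary results. The lower bounds are proved in Section 4. Section 5 lists some open questions.

## 2 The problem

We follow the model of [8] and identify the plane with $\mathbb C$. Let $A_1,\dots,A_n$ be distinct facilities, and put $N=n^2$. Each origin-destination (O/D) pair $(i,j)$, $i\ne j$, has a traffic $t_{ij}\ge0$ and an acceptance level
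$$0\le d_{ij}=d_{ji}<|A_i-A_j|.$$
The network $\mathcal N(V,E)$ is connected, and its edges are straight segments with their Euclidean lengths. Its shortest path distance is $d$, and $\alpha\in(0,1)$ is the speed factor.

For a *placement* $(X_1,X_2)\in\mathcal N^2$, let
$$h_{ij}(X_1,X_2)=|A_i-X_1|+\alpha\, d(X_1,X_2)+|X_2-A_j|.$$
The pair $(i,j)$ is *covered* if $\min\{h_{ij}(X_1,X_2),h_{ij}(X_2,X_1)\}\le d_{ij}$. Thus $(i,j)$ and $(j,i)$ are covered together. The problem is
$$\max_{(X_1,X_2)\in\mathcal N^2}\ F(X_1,X_2):=\sum_{(i,j)\text{ covered}}t_{ij}.\tag{1}$$

**Definition 1.** Let all the data except the traffic be given. An *FDS* is a finite set of placements which contains an optimal solution of (1) for every nonnegative traffic matrix.

Independence of the traffic is what makes the size meaningful, since for a known matrix one placement suffices.

For a formula $\Phi$ in conjunctive normal form, let $\operatorname{viol}(\Phi)$ be the least number of clauses falsified by an assignment. Max-SAT asks for this number. The *width* of a clause is its number of literals. We may assume that no clause mentions a variable twice. The following hypothesis is used only in Corollary 15.

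> **(H)** There is no $\delta>0$ such that Max-SAT with $\nu$ variables and at most $2^{\sqrt\nu}$ clauses of unrestricted width can be solved in time $O(2^{(1-\delta)\nu})$.

It is implied by the corresponding hypothesis for satisfiability with polynomially many clauses of unrestricted width.

## 3 Preliminary results

We first prove the upper bounds against which the lower bounds are measured. Operations on algebraic curves of bounded degree are counted at unit cost, as is implicit in [8].

**Proposition 2.** *Every instance has an FDS of size $O(|E|^2N^2)$, and problem (1) can be solved in $O(|E|^2(N^2\log N+\log|E|))$ time.*

*Proof:* Compute all distances between vertices, and parametrize the edges by arc length. On the rectangle given by two different edges, $d$ is the minimum of four affine functions, one for each choice of endpoints. On a single edge it is affine on the triangle where $X_1$ precedes $X_2$, and this triangle suffices by symmetry. We obtain $O(|E|^2)$ *pieces* $(\Delta,\varphi)$, where $\Delta$ is a rectangle or triangle and $\varphi\ge d$ is affine on $\Delta$. Up to exchanging its points, each placement lies in a piece with $\varphi=d$ at that placement.

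In a piece, give the weight $t_{ij}+t_{ji}$ to the compact convex set
$$K_{ij}=\{(X_1,X_2)\in\Delta:\ |A_i-X_1|+\alpha\varphi(X_1,X_2)+|X_2-A_j|\le d_{ij}\}.$$
The sets $K_{ij}$ and $K_{ji}$ are disjoint, because adding their inequalities would give $|A_i-A_j|\le d_{ij}$. Hence the total weight of the sets containing a point is at most $F$, with equality where $\varphi=d$.

Take a placement $X$ and a piece with $\varphi=d$ at $X$. Let $Y$ be the lexicographically least point common to $\Delta$ and all the $K_{ij}$ containing $X$. Then $Y$ covers every pair covered by $X$. The points lexicographically smaller than $Y$ form a convex set. By Helly's theorem, $Y$ is therefore the least point of the intersection of at most two of these sets (a standard argument, see [10, Section 8.1]). There are $O(N^2)$ such points per piece, and together they form an FDS.

If $X$ covers some pair, then $Y$ lies on the lower boundary of some $K_{ij}$. All the sets are semialgebraic of bounded complexity, so each of the others meets this boundary in $O(1)$ closed arcs or points. Sorting their endpoints gives the heaviest point of the boundary in $O(N\log N)$ time. We do this for each set of each piece. ⊗

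The next lemma is the width reduction of [13, 2], in the form that we need.

**Lemma 3.** *Let $\Phi$ have $\nu$ variables and $\mu$ clauses, and let $k\ge1$. In time $(\mu+1)^{\nu/k}\operatorname{poly}(\nu,\mu)$ one can list at most $(\mu+1)^{\nu/k}$ formulas $\Phi'$ on the same variables, each with at most $\mu$ clauses of width at most $k$, such that $\operatorname{viol}(\Phi)=\min_{\Phi'}\operatorname{viol}(\Phi')$.*

*Proof:* A *step* chooses a clause of current width greater than $k$ and makes its first $k$ literals false. It then deletes all satisfied clauses and all false literals, keeping any empty clauses. There are at most $(\mu+1)^{\nu/k}$ sequences of steps, including the empty one. After each sequence, cut every remaining clause to its first $k$ literals and list the result.

Neither fixing variables nor cutting clauses can decrease $\operatorname{viol}$. Conversely, fix an optimal assignment and perform steps consistent with it for as long as possible. Every remaining clause of width greater than $k$ then has a true literal among its first $k$. Cutting therefore falsifies no further clause. ⊗

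## 4 Bounding the problem from below

We proceed in four phases. The first turns certain systems of linear inequalities into instances of (1). The second applies this to dominating sets on a path. The third encodes a formula in such a system, and the fourth derives the bound on running times. All constants may depend on $\alpha$.

### 4.1 Linearizing the problem

Write $\langle u,z\rangle=\operatorname{Re}(\bar uz)$ for the scalar product. Fix an integer $\kappa\ge2$ with $\alpha(1+1/\kappa)<1$, and put
$$\tau=1/\kappa,\qquad \omega=1+\tau\mathrm i,\qquad \zeta=\omega/\bar\omega,\qquad w=\alpha\omega .$$
Then $|w|<1$. The unit vector $\zeta$ has positive real and imaginary parts, and $\langle\omega,1\rangle=\langle\omega,\zeta\rangle=1$.

**Definition 4.** For unit vectors $u,v$ and $P=(P_1,P_2)\in\mathbb C^2$, let
$$\ell_{u,v}(P)=\langle u+w,P_1\rangle+\langle v+w,P_2\rangle .$$
A *test of type $(u,v)$* is an inequality $\ell_{u,v}(P)\le c$. A *system* is a finite multiset of tests. The *score* of $P$ is the number of tests that it satisfies.

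**Definition 5.** A *wing* is a tree $H$ drawn without crossings and rooted on the real axis, whose edges have direction $1$ or $\zeta$ when oriented away from the root. For large $D>0$, the network $\mathcal N(H,D)$ consists of $D+H$, its reflection $-(D+H)$, and the horizontal segment joining their roots.

Real parts increase away from the root of $H$, so $\mathcal N(H,D)$ is a tree without crossings. Write
$$X(P)=(D+P_1,\,-D-P_2).$$
The function $\langle\omega,\cdot\rangle$ changes at unit rate along every edge, and it increases along any path from the left wing to the right wing. Consequently, whenever $X(P)$ is a placement,
$$d(X(P))\ge 2D+\langle\omega,P_1+P_2\rangle,\quad\text{with equality if }P\in H^2.\tag{2}$$

**Lemma 6.** *Consider a system of $W$ tests of $G$ types, a wing $H$, and $0<\eta\le1$. There are a network $\mathcal N(H,D)$, facilities with $W\le N\le16GW$, acceptance levels, and a different unordered O/D pair for each test, such that:*

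1. *If $P\in H^2$, then $X(P)$ covers the pair of every test satisfied by $P$.*
2. *For every placement there is $P\in\mathbb C^2$ such that each covered pair belongs to a test $\ell_{u,v}\le c$ with $\ell_{u,v}(P)\le c+\eta$.*

*Proof:* For a type with $W'$ tests, create $\lceil\sqrt{W'}\rceil$ origins and as many destinations. Assign its tests to different pairs formed by one of these origins and one of these destinations. Then $\sqrt W\le n\le4\sqrt{GW}$, the upper bound following from the Cauchy–Schwarz inequality.

Let $B\ge1$ bound $|c|$ for all tests and $|z|$ for all $z\in H$. Put
$$R=n+\lceil 2B^2/\eta\rceil,\qquad D=\lceil 5R/(1-\alpha)\rceil,\qquad \rho_i=R+i\quad(1\le i\le n).$$
An origin $i$ and a destination $j$ of type $(u,v)$ are placed at
$$A_i=D-\rho_iu,\qquad A_j=-D+\rho_jv .$$
If their pair is assigned to the test $\ell_{u,v}\le c$, set
$$d_{ij}=d_{ji}=\rho_i+\rho_j+2\alpha D+c+\eta .$$
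All other acceptance levels are $0$.

Any origin and any destination are at least $2D-4R$ apart. The assigned levels satisfy
$$0<d_{ij}\le5R+2\alpha D<2D-4R,\tag{3}$$
so they are admissible. The facilities are distinct because the radii are. A pair with level $0$ is never covered, since $h_{ij}\ge\alpha|A_i-A_j|>0$.

For $\rho>0$, $|u|=1$ and every $z\in\mathbb C$,
$$\rho+\langle u,z\rangle\ \le\ |\rho u+z|\ \le\ \rho+\langle u,z\rangle+\frac{|z|^2}{2\rho}.$$
Together with (2), this gives
$$h_{ij}(X(P))\ge\rho_i+\rho_j+2\alpha D+\ell_{u,v}(P)\tag{4}$$
at every placement. If $P\in H^2$, the two sides of (4) differ by at most $B^2/R\le\eta$. This proves statement 1.

Now let $i,i'$ be origins and $j,j'$ destinations. Suppose that $h_{ij}(X_1,X_2)\le d_{ij}$ and $h_{i'j'}(X_2,X_1)\le d_{i'j'}$. Adding and using the triangle inequality gives
$$d_{ij}+d_{i'j'}\ge|A_i-A_{j'}|+|A_{i'}-A_j|\ge2(2D-4R),$$
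contrary to (3). Hence all covered trips from origins to destinations enter the network at the same point. Call that point $X_1$ and write the placement as $X(P)$. Statement 2 follows from (4). ⊗

### 4.2 The path case: the size of a dominating set

We use a long zigzag, viewed from directions almost perpendicular to it. The same $O(N)$ tests then cut each of its horizontal edges into $\Omega(N)$ parts.

**Theorem 7.** *For every $\alpha\in(0,1)$ there is $c_\alpha>0$ with the following property. For all sufficiently large $N_0$ and all $1\le m\le N_0$, there is an instance on a monotone polygonal path, with $|E|\le m$ and $N\le N_0$, in which every FDS has at least $c_\alpha m^2N_0^2$ placements.*

*The bound holds even for sets which only have to contain a placement of value greater than $15/16$ of the optimum, for each $0/1$ traffic matrix with sixteen nonzero entries and positive optimum.*

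*Proof:* Let $1\le M\le L$ be integers. The wing $H$ is the path from $0$ with $2M-1$ edges of length $L$ and directions $1,\zeta,1,\zeta,\dots,1$. After merging the three central collinear edges, $\mathcal N(H,D)$ is a monotone path with $4M-3$ edges. Mark the $ML$ points
$$z=yL(1+\zeta)+x\in H,\qquad x\in\{0,\dots,L-1\},\quad y\in\{0,\dots,M-1\}.$$

Put $e=\mathrm i\omega$ and $e'=\mathrm i\omega+\omega/L$. Both have length between $1$ and $2$. Since $1+\zeta=2\omega/|\omega|^2$, we have
$$\langle e,z\rangle=-\tau x,\qquad \langle e',z\rangle=-\tau x+2y+x/L .$$
Both values have modulus at most $2L$. Two different marked points differ by at least $\tau$ in one of them.

Let $f_1,\dots,f_4$ be the vectors $\pm e/|e|$ and $\pm e'/|e'|$, and define a norm on $\mathbb C^2$ by
$$\|Y\|=\max\{\langle f_a,Y_r\rangle:\ 1\le a\le4,\ r=1,2\}.$$
The $M^2L^2$ ordered pairs of marked points are at mutual distance at least $\tau/2$ in this norm.

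Put $\sigma=1-|w|>0$. The origin lies inside the unit circle centred at $w$. Hence there are unit vectors $u_a$ with $u_a+w=\sigma_af_a$ and $\sigma\le\sigma_a\le2$. The sixteen forms $\ell_{u_a,u_b}$ have modulus at most $8L$ on marked pairs. For every $Y\in\mathbb C^2$ they satisfy
$$\max_{a,b}\ell_{u_a,u_b}(Y)=\sum_{r=1}^2\max_a\sigma_a\langle f_a,Y_r\rangle\ \ge\ \sigma\|Y\|.\tag{5}$$

Let $\eta=\sigma\tau/10$. Take the tests $\ell_{u_a,u_b}\le c$ for all $a,b$ and all multiples $c$ of $\eta$ with $|c|\le8L+1$. Lemma 6 gives an instance with $N\le CL$, where $C$ depends only on $\alpha$.

Given a marked pair $P$, select for each of the sixteen types the test with least $c$ that $P$ satisfies. Put one unit of traffic on each of the sixteen corresponding trips, and none elsewhere. The optimum is $16$, and it is attained at $X(P)$.

A placement of value greater than $15$ covers all sixteen trips. The point $Y$ associated with this placement by statement 2 of Lemma 6 then satisfies $\ell_{u_a,u_b}(Y-P)\le2\eta$ for all $a,b$. By (5), $\|Y-P\|\le\tau/5$. The point $Y$ depends only on the placement, and $2\tau/5<\tau/2$. So no placement serves two marked pairs, and $M^2L^2$ placements are needed.

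Finally, take $L=\lfloor N_0/C\rfloor$ and $M=\min\{L,\lceil m/4\rceil\}$. ⊗

**Remark 8.** Some restriction on $|E|$ is necessary. The set of covered pairs is determined by the signs of $O(N)$ polynomials of bounded degree in five variables, namely the coordinates of $X_1,X_2$ and $d(X_1,X_2)$. Such polynomials have $O(N^5)$ sign patterns [10, Section 6.2]. Choosing one placement for each covered set gives an FDS of size $O(N^5)$. Thus Theorem 7 cannot extend beyond $m=O(N_0^{3/2})$.

### 4.3 The tree case: encoding a formula

A branching wing can pass through many rows of a square grid, which lets us use the arithmetic of the Gaussian integers $\mathbb Z[\mathrm i]$. Here we construct the system of tests. The tree is described in Section 4.4.

From now on $\alpha$ is rational. Choose a positive integer $q$ such that $qw=q_1+q_2\mathrm i$ with $q_1,q_2$ positive integers. By the choice of $\kappa$, the integer $q_0=q-q_1-q_2$ is positive. Comparing coefficients shows that, for all unit vectors $u,v$,
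$$q_0\,\ell_{u,v}+q_0\,\ell_{-u,-v}+2q_1\,\ell_{-1,-1}+2q_2\,\ell_{-\mathrm i,-\mathrm i}=0.\tag{6}$$

Let $L$ be a positive integer, to be fixed below. Let $\Gamma\subset\mathbb C^2$ be the grid of points whose four real coordinates lie in $\{0,2q,\dots,2q(L-1)\}$. Put $U=\{\pm1,\pm\mathrm i\}$. We call $P$ *confined* if it satisfies the sixteen tests
$$\ell_{u,v}(P)\le12qL,\qquad u,v\in U.\tag{7}$$

Let $\|P\|_\infty$ be the largest modulus of the four real coordinates. Then $|\ell_{u,v}(P)|\le6\|P\|_\infty$ for all unit vectors $u,v$, and
$$\max_{u,v\in U}\ell_{u,v}(P)\ge\Big(1-\frac{q_1+q_2}{q}\Big)\|P\|_\infty\ge\frac{\|P\|_\infty}{q}.$$
Hence all points of $\Gamma$ are confined. Moreover, at a confined point every form $\ell_{u,v}$ has modulus at most $\Lambda=72q^2L$.

The next device uses (6) to penalize arbitrary integer values of a form, although the traffic is nonnegative.

**Definition 9.** Let $s$ be $1/2$ or a positive integer, let $K=s\Lambda$, and let $Z\subseteq\{-K,\dots,K\}$. The *staircase* of a form $\ell$ consists of the tests $s\ell\le c$ for $c=-K,\dots,K$.

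The *block* $\mathcal B(u,v,s,Z)$ consists of $2q$ staircases, namely those of the four forms in (6) with the multiplicities shown there, with one change. In one staircase of $\ell_{u,v}$, the test $s\ell_{u,v}\le c$ is replaced by $s\ell_{u,v}\le c-1$ for every $c\in Z$.

The *loss* of the block at $P$ is $2q(K+1)$ minus the score of $P$ in the block.

**Lemma 10.** *At a confined point $P$, the loss is a nonnegative integer. It is positive if $s\ell_{u,v}(P)\notin\mathbb Z$. If $s\ell(P)\in\mathbb Z$ for all four forms in (6), the loss is $1$ when $s\ell_{u,v}(P)\in Z$ and $0$ otherwise.*

*Proof:* An unchanged staircase has score $K+1-\lceil s\ell(P)\rceil$. The change lowers the score by one if $\lceil s\ell_{u,v}(P)\rceil\in Z$, and otherwise leaves it the same. By (6), the numbers $s\ell(P)$ of the $2q$ staircases add up to zero. The loss therefore equals
$$\sum_{\ell}\big(\lceil s\ell(P)\rceil-s\ell(P)\big)+\mathbf 1\big[\lceil s\ell_{u,v}(P)\rceil\in Z\big],$$
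where the sum runs over the staircases. All the claims follow. ⊗

We now store $\nu$ Boolean variables in a point of $\mathbb Z[\mathrm i]^2$. Let $\nu$ be large, and put
$$\beta=\lceil\nu^{1/6}\rceil,\qquad g=\Big\lceil\frac{\nu}{2\beta}\Big\rceil,\qquad L=2^{1+\lceil(\beta+1)g/2\rceil}=2^{\nu/4+O(\nu^{5/6})}.$$
Split the variables into $2g$ groups of size at most $\beta$.

By the prime number theorem for arithmetic progressions, there are distinct primes $p_1,\dots,p_{2g}\equiv1\pmod 4$ between $2^\beta$ and $2^{\beta+1}$. For large $\nu$ they exceed $2q$. Each factors as $p_t=\pi_t\bar\pi_t$ with non-associate Gaussian primes $\pi_t,\bar\pi_t$, and $\mathbb Z[\mathrm i]/(\pi_t)\cong\mathbb Z/p_t\mathbb Z$. Exhaustive search finds all of these in time $2^{O(\beta)}$.

A point $P\in\mathbb Z[\mathrm i]^2$ defines an assignment $x(P)$ as follows. Group $t$ receives the lowest binary digits of the residue, taken in $\{0,\dots,p_t-1\}$, of $P_1$ modulo $\pi_t$ if $t\le g$, and of $P_2$ modulo $\pi_t$ if $t>g$.

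**Lemma 11.**

1. *Every assignment equals $x(P)$ for some $P\in\Gamma$.*
2. *Let $J\subseteq\{1,\dots,2g\}$ and $m=\prod_{t\in J}p_t$. There are unit vectors $u,v$ with $mu,mv\in\mathbb Z[\mathrm i]$ such that, for $P\in\mathbb Z[\mathrm i]^2$, the integer $\lambda=qm\,\ell_{u,v}(P)$ determines $x(P)$ on all groups in $J$.*

*Proof:* Put $\Pi=\pi_1\cdots\pi_g$. Since $2q$ is invertible modulo $\Pi$, the Chinese remainder theorem gives a coset of $\Pi\,\mathbb Z[\mathrm i]$ whose elements $z$ make $2qz$ have prescribed residues modulo $\pi_1,\dots,\pi_g$. This coset is a translated square lattice of side $|\Pi|$. It thus has a point within $|\Pi|/\sqrt2$ of the centre of the square $[0,L-1]^2$. Since $L\ge2|\Pi|\ge\sqrt2\,|\Pi|+1$, that point lies in the square. The same argument applies to $P_2$, which proves statement 1.

Let $\Pi_1$ be the product of the $\pi_t$ with $t\in J$ and $t\le g$. Let $\Pi_2$ be the product of those with $t\in J$ and $t>g$. Put $m_r=|\Pi_r|^2$, so that $m=m_1m_2$, and take
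$$u=\Pi_1^2/m_1,\qquad v=\Pi_2^2/m_2 .$$
These are unit vectors, and
$$2\lambda=qm_2\big(\bar\Pi_1^2P_1+\Pi_1^2\bar P_1\big)+qm_1\big(\bar\Pi_2^2P_2+\Pi_2^2\bar P_2\big)+2m\langle qw,P_1+P_2\rangle .$$
If $t\in J$ and $t\le g$, then $\pi_t$ divides $\Pi_1$, $m_1$ and $m$. Therefore
$$2\lambda\equiv qm_2\bar\Pi_1^2\,P_1\pmod{\pi_t}.\tag{8}$$
The prime $\pi_t$ divides none of $q$, $m_2$ and $\bar\Pi_1$, so (8) can be solved for $P_1$ modulo $\pi_t$. The case $t>g$ is symmetric. ⊗

Put $k=\lceil\nu^{2/3}\rceil$ and $Q=q\,2^{k(\beta+1)}=2^{O(\nu^{5/6})}$. We say that a test has *denominator at most $Q$* if multiplication by some positive integer not exceeding $Q$ makes its four coefficients and its right-hand side integers.

**Proposition 12.** *Let $\Phi$ have $\nu$ variables and $\mu\le2^{\sqrt\nu}$ clauses of width at most $k$. In time $2^{\nu/4+O(\nu^{5/6})}$ one can construct a system and an integer $S$ such that*
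$$\max_{P\in\mathbb C^2}\operatorname{score}(P)=\max_{P\in\Gamma}\operatorname{score}(P)=S-\operatorname{viol}(\Phi).$$
*The system has at most $16+2\mu$ types and $W$ tests, where $L\le W\le2^{\nu/4+O(\nu^{5/6})}$. Each test has denominator at most $Q$ and $|c|=O(L)$.*

*Proof:* The system has three parts.

(a) Take $\mu+1$ copies of each of the sixteen blocks $\mathcal B(u,v,1/2,\emptyset)$ with $u,v\in U$.

(b) For each clause, let $J$ be the set of groups that it mentions, and obtain $m,u,v$ from Lemma 11. Since $|J|\le k$, we have $qm\le Q$. Take the block $\mathcal B(u,v,qm,Z)$, where $Z$ consists of the values $\lambda$ whose decoding by (8) and its symmetric version falsifies the clause.

(c) If (a) and (b) contain $W_0$ tests, take $W_0+1$ copies of each test in (7).

There are $O((\mu+1)QL)$ tests, and each is produced in time polynomial in $\nu$. The remaining size bounds are immediate from Definition 9. Let $S$ be $16(W_0+1)$ plus the sum of the numbers $2q(K+1)$ over all blocks. At a confined point, the score is $S$ minus the total loss. We distinguish three cases.

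1. *$P$ is not confined.* Its score is at most $W_0+15(W_0+1)$. This is less than $16(W_0+1)$, and hence less than the score of any point of $\Gamma$.

2. *$P$ is confined but not in $\mathbb Z[\mathrm i]^2$.* We have
$$\operatorname{Re}P_1=\tfrac12\ell_{1,1}(P)-\tfrac12\ell_{-1,1}(P),\qquad \operatorname{Im}P_1=\tfrac12\ell_{\mathrm i,1}(P)-\tfrac12\ell_{-\mathrm i,1}(P),$$
and likewise for $P_2$. So $\frac12\ell_{u,v}(P)\notin\mathbb Z$ for some $u,v\in U$. By Lemma 10 and part (a), the score is at most $S-\mu-1$.

3. *$P$ is confined and in $\mathbb Z[\mathrm i]^2$.* In a block of part (b), all four scaled forms are integers at $P$. By Lemmas 10 and 11, its loss is $1$ if $x(P)$ falsifies the clause and $0$ otherwise. The score is thus at most $S$ minus the number of clauses falsified by $x(P)$. Equality holds on $\Gamma$, because there $\frac12\ell_{u,v}(P)\in\mathbb Z$ for all $u,v\in U$, and part (a) loses nothing.

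By Lemma 11 every assignment occurs on $\Gamma$, which completes the proof. ⊗

### 4.4 Complexity of the problem

Lemma 6 relaxes the tests by $\eta$. We first check that a relaxation of small bit size cannot raise the maximum score.

**Lemma 13.** *Let $\eta=1/(2000Q^5)$. If a family of tests of denominator at most $Q$ has a common solution after its right-hand sides are increased by $\eta$, then the original family has a common solution.*

*Proof:* Suppose that the original family is infeasible. Scale the tests to have integer data. Their coefficients then have modulus at most $2Q$.

By Farkas' lemma, a minimal infeasible subfamily in $\mathbb R^4$ has at most five members, and a positive combination of them reads $0\le-b$ with $b>0$. By minimality the multipliers are unique up to scale. By Cramer's rule they can be taken to be absolute values of minors of order at most four. They are then integers not exceeding $4!\,(2Q)^4=384Q^4$, and $b\ge1$.

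The relaxation adds at most $5\cdot384Q^4\cdot Q\eta<1$ to the right-hand side of this combination. Hence the relaxed family is also infeasible. ⊗

The next theorem concerns algorithms for the word RAM.

**Theorem 14.** *Fix a rational $\alpha\in(0,1)$, $\gamma\in[0,1]$ and $\varepsilon\in(0,1]$. Suppose that the optimal value of (1) can be computed in $O(N^{2+2\gamma-\varepsilon})$ time whenever:*

- *the network is a tree without crossings, of maximum degree at most three, with $|E|\le N^\gamma$;*
- *$t_{ij}=1$ for all $i\ne j$;*
- *all coordinates, edge lengths and acceptance levels are rationals of $O(\log N)$ bits.*

*Then Max-SAT with $\nu$ variables and at most $2^{\sqrt\nu}$ clauses of unrestricted width can be solved in time $2^{(1-\varepsilon/4)\nu+O(\nu^{5/6})}$.*

*Proof:* By Lemma 3 it suffices to treat $2^{O(\nu^{5/6})}$ formulas of width at most $k$. Let $\Phi$ be one of them, and construct the system of Proposition 12.

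Choose an integer $M$ with $L^\gamma/16\le M\le\max\{1,L^\gamma/4\}$. The wing $H$ is a comb. Its spine starts at the root $-q\kappa L$ and runs in direction $\zeta$ up to height $2q(M-1)$. At each height $0,2q,\dots,2q(M-1)$, a horizontal tooth runs from the spine to the abscissa $2qL$.

Since $\operatorname{Re}\zeta/\operatorname{Im}\zeta<\kappa/2$, the spine stays to the left of the imaginary axis. Hence $H$ contains every point $2q(x+y\mathrm i)$ with integers $0\le x<L$ and $0\le y<M$. If $M>1$, the network $\mathcal N(H,D)$ has $4M-1\le L^\gamma$ edges and maximum degree three. If $M=1$, it is a single segment, which we take as one edge.

The comb contains only $M$ rows of the grid, so we shift the system. For each pair $y_1,y_2$ of multiples of $M$ in $[0,L)$, substitute
$$P+(2qy_1\mathrm i,\ 2qy_2\mathrm i)$$
for $P$ in all tests. This changes only the right-hand sides. They remain $O(L)$, and the denominators remain at most $Q$. Apply Lemma 6 to the shifted system, with $\eta$ as in Lemma 13, and put $t_{ij}=1$ for all $i\ne j$.

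Each covered unordered pair contributes $2$ to $F$. By statement 2 of Lemma 6, Lemma 13 and Proposition 12, every one of these instances has optimum at most $2(S-\operatorname{viol}(\Phi))$. For one choice of $y_1,y_2$, a best point of $\Gamma$ corresponds to a point of $H^2$. By statement 1 of Lemma 6, that instance attains the bound. The largest of the optima therefore determines $\operatorname{viol}(\Phi)$.

In each instance,
$$L\le N\le16(16+2\mu)W\le2^{\nu/4+O(\nu^{5/6})},$$
so $|E|\le N^\gamma$. In the proof of Lemma 6 we may take $B=O(L)$. All the data are then rationals of $O(\nu)=O(\log N)$ bits. This includes the edge lengths, because $\zeta$ is a rational unit vector. Each instance is written down in $N\operatorname{poly}(\nu)$ time.

There are $O(L^{2-2\gamma})$ shifts, and $2+2\gamma-\varepsilon\ge1$. The total time is therefore at most
$$2^{O(\nu^{5/6})}\cdot2^{(2-2\gamma)\nu/4}\cdot2^{(2+2\gamma-\varepsilon)\nu/4}=2^{(1-\varepsilon/4)\nu+O(\nu^{5/6})}.\qquad\otimes$$

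In these instances the edge lengths have a constant common denominator. Each algebraic operation of Proposition 2 thus costs only polylogarithmic time on them, and the upper and lower bounds can be compared in the same model.

**Corollary 15.** *Assume (H), and fix a rational $\alpha\in(0,1)$. For each $\gamma\in[0,1]$, the exponent $2+2\gamma$ given by Proposition 2 for networks with $|E|\le N^\gamma$ cannot be lowered. Moreover, any running time $O(|E|^aN^b)$ for problem (1), with $a,b\ge0$, satisfies $b\ge2$ and $a+b\ge4$.*

*Proof:* The first claim is Theorem 14. The second follows from its cases $\gamma=0$ and $\gamma=1$. ⊗

**Remark 16.** The reduction also applies to the conditional problem proposed in [8], in the case where $X_2$ is given and only $X_1$ is sought. In each instance above, try the $LM$ grid points of the left wing as $X_2$. For $0<\varepsilon\le\gamma\le1$, an $O(N^{1+\gamma-\varepsilon})$ algorithm for this problem on the same class of instances then gives the conclusion of Theorem 14.

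## 5 Conclusions and further research

For $|E|\le N$, the worst-case size of a traffic-independent dominating set for two transfer points is $\Theta(|E|^2N^2)$. Under (H), no algorithm improves on this quantity by a polynomial factor in that range, even if it uses the traffic matrix or abandons discretization. Both constructions are acyclic. Hence cycles do not raise the order of the first bound or, under (H), the exponent of the second.

Three questions remain open. The first is the size of dominating sets when $|E|>N$, for which we only know the bounds $\Omega(N^4)$ and $O(\min\{|E|^2N^2,N^5\})$. The second is whether the exponent of $|E|$ in the running time can be lowered at the price of a larger exponent of $N$, which Corollary 15 does not exclude. The third is whether Theorem 14 holds on paths for $\gamma>0$. Our proof needs branches to fill a square grid, whereas Theorem 7 does not.
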